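# Minimal Clifford Shadow Estimation from Sums and Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow estimation with random Clifford circuits predicts global properties of an $n$-qubit state with very simple post-processing. Zhang, Liu and Zhou showed that the same post-processing channel can be produced by $2^n+1$ circuits and no fewer. Their circuits measure mutually unbiased bases (MUB), are assembled from $2n-1$ fixed modules, and have depth at most $n+1$. We give a short, self-contained proof of this result for the same circuits by computing the matrix entries of the channel. Summing over outcomes forces two pairs of finite-field elements to have the same sum, and summing over circuits forces them to have the same product. The two pairs are then the roots of one quadratic, which determines the channel. No partition of the Pauli operators, Gauss sum, Galois ring or design theorem is needed, and unbiasedness comes out as a consequence. We also prove the three variance theorems of the original work with unchanged constants.

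## I. Introduction

Randomized measurements allow many properties of a quantum system to be estimated from one data set. Shadow estimation with random Clifford circuits [1] is well suited to global quantities such as fidelities, but it draws from a very large ensemble. It is natural to ask how few circuits can produce the same measurement channel.

Zhang, Liu and Zhou [2] answered this question with the minimal Clifford measurement (MCM). The minimum is $2^n+1$, and it is attained by explicit MUB circuits of the form $\mathrm{-S-CZ-H-}$. Related protocols and circuits were found independently in Refs. [3, 4], and the bases themselves are classical [5–8]. The proof in Ref. [2] expands each measurement in Pauli operators and imports a partition of these operators from Ref. [8]. It then shows by recurrences that the stabilizer tableaus are Hankel matrices, and reduces the tableaus to circuits.

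Parts of this argument have shorter forms in the literature. The Hankel structure can be read off from field multiplication [4, 9–11]. Kantor [12] gives an elementary calculation of the overlaps, after which the channel follows from the theorem that complete MUB are 2-designs [13]. Roy and Scott [14] verify the design property by counting solutions of a four-variable equation, which for qubits they do in a Galois ring. Each route first establishes an intermediate structure and then converts it into a statement about the channel.

In this work we compute the channel directly from the gates. The idea of counting is that of Roy and Scott, whose argument is the closest to ours. The simplification is that, for these circuits, the equations to be solved are just Vieta's relations in $\mathbb F_{2^n}$ (Sec. III). We then verify the depth and check that the circuits are exactly those of Ref. [2] (Sec. IV). Together these give Theorem 1, which comprises Propositions 1–3 and the circuit synthesis of Ref. [2]. The variance bounds, numbered Theorems 1–3 there, are proved afterwards (Secs. V and VI). Beyond elementary algebra, the only outside fact we use is that $\mathbb F_2$ has an irreducible polynomial of every degree.

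## II. Preliminaries for shadow estimation and binary fields

Let $n\ge1$ and $d=2^n$. Applying a unitary $U$ and reading out the computational basis measures the projectors $\Phi_{U,b}=U^\dagger|b\rangle\langle b|U$, with $b\in\{0,1\}^n$. The associated channel is
$$
\mathcal M_U(A)=\sum_b \operatorname{tr}(A\Phi_{U,b})\,\Phi_{U,b}. \tag{1}
$$
The target is the channel of the full Clifford ensemble [1], which is invertible:
$$
\mathcal M_{Cl}(A)=\frac{A+\operatorname{tr}(A)\mathbb I}{d+1},\qquad
\mathcal M_{Cl}^{-1}(A)=(d+1)A-\operatorname{tr}(A)\mathbb I. \tag{2}
$$
A family of $d+1$ unitaries is a *complete MUB* if $\operatorname{tr}(\Phi_{U,b}\Phi_{U',b'})=1/d$ for any two different members $U,U'$ and all $b,b'$.

Fix any irreducible polynomial $\pi$ of degree $n$ over $\mathbb F_2$. Let $\mathbb F=\mathbb F_2[t]/(\pi)$, and let $\theta$ be the class of $t$. We identify the bit string $x=(x_0,\dots,x_{n-1})$ with the field element $\sum_j x_j\theta^j$, so that addition is bitwise XOR. We write $[a]_j$ for the $j$-th bit of $a\in\mathbb F$. For every $c\in\mathbb F$,
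$$
\sum_b(-1)^{b\cdot c}=d\,\delta_{c,0},\qquad \sum_{v\in\mathbb F}(-1)^{[vc]_0}=d\,\delta_{c,0}. \tag{3}
$$
Here $b\cdot c$ is the dot product of strings and $vc$ is the field product. The second identity holds because $v\mapsto vc$ permutes $\mathbb F$ when $c\ne0$.

## III. Minimal Clifford measurement from sums and products

The problem posed in Ref. [2] is the following.

**Task 1.** Find a smallest nonempty set $\mathcal E$ of Clifford unitaries such that $|\mathcal E|^{-1}\sum_{U\in\mathcal E}\mathcal M_U=\mathcal M_{Cl}$.

A solution is called an MCM. Since states span all matrices, it makes no difference whether the equality is required on states or on all matrices.

Let $\mathrm S=\operatorname{diag}(1,\mathrm i)$, and label the qubits $0,\dots,n-1$. For $0\le k\le 2n-2$ and $v\in\mathbb F$, define a fixed module and a bit that switches it on:
$$
M_k=\prod_{2j=k}\mathrm S_j\prod_{\substack{j<l\\ j+l=k}}\mathrm{CZ}_{jl},\qquad \beta^v_k=[v\theta^k]_0\in\{0,1\}. \tag{4}
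$$
The circuits are
$$
W_v=\prod_{k=0}^{2n-2}M_k^{\beta_k^v},\qquad U_v=\mathrm H^{\otimes n}W_v. \tag{5}
$$
Let $\mathcal E_{\rm MUB}$ be the family consisting of $\mathbb I$ and the $d$ circuits $U_v$.

**Theorem 1** (Zhang, Liu and Zhou [2]).

*(a) Every ensemble satisfying the constraint of Task 1 has at least $2^n+1$ elements, even if non-Clifford unitaries are allowed.*

*(b) $\mathcal E_{\rm MUB}$ is an MCM with $2^n+1$ elements, and it is a complete MUB.*

*(c) Each $U_v$ has the form $\mathrm{-S-CZ-H-}$ and can be run in depth at most $n+1$ with all-to-all connectivity. Its Z-Tableau is $[\mathbb I,D_v]$, where $D_v=(\beta^v_{j+l})_{j,l}$ is a Hankel matrix. These are the tableaus specified in Proposition 2 of Ref. [2].*

The proof uses one property of the gates. Since $W_v$ is diagonal, we can write $W_v|x\rangle=f_v(x)|x\rangle$ with $|f_v(x)|=1$.

**Lemma 1.** *For all $v,x,y\in\mathbb F$,*
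$$
f_v(x)f_v(y)=(-1)^{[vxy]_0}\,f_v(x+y). \tag{6}
$$

*Proof.* The phases of $\mathrm S_j$ and $\mathrm{CZ}_{jl}$ obey
$$
\begin{aligned}
\mathrm i^{x_j}\,\mathrm i^{y_j}&=(-1)^{x_jy_j}\;\mathrm i^{x_j\oplus y_j},\\
(-1)^{x_jx_l}(-1)^{y_jy_l}&=(-1)^{x_jy_l+x_ly_j}\;(-1)^{(x_j\oplus y_j)(x_l\oplus y_l)}.
\end{aligned}
$$
Multiply over the gates of $W_v$. The extra sign has exponent $\sum_{j,l}x_jy_l[v\theta^{j+l}]_0\equiv[vxy]_0 \pmod 2$. ∎

*Proof of Theorem 1(a).* The $d$ projectors of each basis add up to $\mathbb I$. Hence all the $\Phi_{U,b}$ span a space of dimension at most $1+|\mathcal E|(d-1)$. This space contains the range of $\mathcal M_{Cl}$, which has dimension $d^2$. So $|\mathcal E|\ge d+1$. ∎

*Proof of Theorem 1(b).* Insert $\langle b|U_v|x\rangle=d^{-1/2}(-1)^{b\cdot x}f_v(x)$ into Eq. (1):
$$
\begin{aligned}
\sum_v\langle z|\,\mathcal M_{U_v}\big(|x\rangle\langle y|\big)\,|w\rangle
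&=\frac1{d^2}\sum_{v,b}(-1)^{b\cdot(x+w+y+z)}\,\frac{f_v(x)f_v(w)}{f_v(y)f_v(z)}\\
&=\delta_{x+w,\,y+z}\;\frac1d\sum_v(-1)^{[v(xw+yz)]_0}\\
&=\delta_{x+w,\,y+z}\;\delta_{xw,\,yz}.
\end{aligned} \tag{7}
$$
Both sums are evaluated by Eq. (3). The second line also uses Lemma 1, whose factors $f_v(x+w)$ and $f_v(y+z)$ cancel once $x+w=y+z$.

Two pairs with the same sum and product are the roots of the same monic quadratic over $\mathbb F$. So Eq. (7) equals $1$ if $(x,w)$ is $(y,z)$ or $(z,y)$, and $0$ otherwise. There are two cases.

- If $x\ne y$, only the entry $(z,w)=(x,y)$ survives. The $U_v$ contribute $|x\rangle\langle y|$, and the circuit $\mathbb I$ contributes $0$.
- If $x=y$, exactly the entries $z=w$ survive. The $U_v$ contribute $\mathbb I$, and the circuit $\mathbb I$ contributes $|x\rangle\langle x|$.

By linearity we obtain the constraint of Task 1:
$$
\sum_{U\in\mathcal E_{\rm MUB}}\mathcal M_U(A)=A+\operatorname{tr}(A)\,\mathbb I. \tag{8}
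$$

For unbiasedness, put $A=\Phi_{U,b}$ in Eq. (8) and take the trace against $\Phi_{U,b}$. The overlaps $q=\operatorname{tr}(\Phi_{U,b}\Phi_{U',b'})$ then satisfy $\sum_{U',b'}q^2=2$, and the basis $U$ itself contributes $1$. The other $d^2$ overlaps thus have $\sum q^2=1$ and $\sum q=d$, so $\sum(q-1/d)^2=1-2+1=0$. The $d+1$ bases are therefore mutually unbiased, and in particular distinct. By (a), they form an MCM. ∎

We add some remarks on earlier work. Part (a) is the classical parameter count [5, 15], and the fact that equality forces unbiasedness is Theorem 3.3 of Ref. [14]. Lemma 1 is the multiplicative form of the standard identity for $\mathbb Z_4$-valued quadratic forms; see Ref. [6] and the proof of Lemma 3.2 in Ref. [12]. That a sum and a product determine a pair is also the Sidon property behind the classical relative difference set in $\mathbb Z_4^n$ (see Ref. [16]), and Sidon sets are a known source of designs [17].

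Our contribution is the short path through these ingredients. The table lists what each route needs in order to reach Eq. (8).

| Route | Steps |
|---|---|
| Pauli classes [2, 7, 10] | Symmetric matrices with nonsingular differences; partition of the Pauli operators; Pauli expansion of $\mathcal M_U$; tableau rules linking the classes to circuits |
| Overlaps [12, 13] | The same matrices (obtained briefly in Ref. [11]); the identity of Lemma 1; modulus of a Gauss sum; the theorem that complete MUB are 2-designs |
| Counting [14] | Galois ring; 1-uniformity of the Teichmüller lift; fourth moment of the overlaps; Welch-bound criterion; merging $d^2+1$ bases into $d+1$ (no circuits are given) |
| This work | Lemma 1; Eq. (7) |

## IV. Circuit structure of MCM

We now prove Theorem 1(c). The circuits are already given by Eq. (5), so no synthesis step is required.

*Circuit depth.* The gates of $W_v$ commute, so they can be ordered as $\mathrm{-S-CZ-}$ or scheduled in any other way. For $r=0,\dots,n-1$, put the modules with $k\equiv r \pmod n$ in layer $r$. For each qubit $j$ there is exactly one $l\in\{0,\dots,n-1\}$ with $j+l\equiv r$, so $j$ meets at most one gate in that layer. With the Hadamard layer, the depth is at most $n+1$. This is the schedule of Ref. [2].

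*Stabilizer generators.* The Z-Tableau of $U$ lists in row $j$ the $X$- and $Z$-exponents of $U^\dagger Z_jU$. The operator $U_v^\dagger Z_jU_v=W_v^\dagger X_jW_v$ sends $|x\rangle$ to $|x+\theta^j\rangle$ with the phase $f_v(x)/f_v(x+\theta^j)$. By Lemma 1 this phase is $(-1)^{[v\theta^jx]_0}/f_v(\theta^j)$, and $f_v(\theta^j)=\mathrm i^{\beta^v_{2j}}$. Thus
$$
U_v^\dagger Z_jU_v=(-\mathrm i)^{\beta^v_{2j}}X_j\prod_l Z_l^{\beta^v_{j+l}}, \tag{9}
$$
which is the tableau $[\mathbb I,D_v]$.

Reference [2] specifies its bases by the generators
$$
g_j=\mathrm i^{\alpha_{v,j,j}}X_j\prod_lZ_l^{\alpha_{v,j,l}},\qquad \alpha_{v,j,l}=\sum_m[v\theta^j]_m\,[\theta^{m+l}]_0 \bmod 2,
$$
where $[\theta^{m+l}]_0$ is the $(m,l)$ entry of the matrix called $M_n^{(0)}$ there. Linearity of $[\,\cdot\,]_0$ gives $\alpha_{v,j,l}=[v\theta^j\theta^l]_0=\beta^v_{j+l}$. Hence Eq. (9) equals $\pm g_j$, and the signs only relabel outcomes. This completes the proof of Theorem 1. ∎

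*Circuit sampling.* Choosing $v$ takes $n$ random bits, and the $\beta_k^v$ are linear in $v$. They can all be computed by $2n-2$ multiplications by $\theta$. Each is a shift followed by at most one addition of $\pi$, so the total cost is $O(n^2)$ bit operations, as in Ref. [2].

## V. Performance analysis and off-diagonal observables

The first two variance bounds of Ref. [2] hold for an arbitrary complete MUB. To keep this generality we need the following classical fact [5, 13, 15], proved in Appendix A. It was not used in Theorem 1.

**Lemma 2.** *Equation (8) holds for every complete MUB $\mathcal E$.*

Let $O$ be Hermitian, with traceless part $O_0=O-\operatorname{tr}(O)\mathbb I/d$. Write $\langle A\rangle_{U,b}=\operatorname{tr}(A\Phi_{U,b})$ and $B_U(A)=\max_b|\langle A\rangle_{U,b}|$. Applying Eq. (8) to $O_0$ and taking the trace against any $A$ gives
$$
\sum_{U,b}\langle O_0\rangle_{U,b}\langle A\rangle_{U,b}=\operatorname{tr}(O_0A). \tag{10}
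$$

Draw $U\in\mathcal E$ with probability $p_U$, measure $\rho$ with outcome $b$, and output
$$
\hat O=\frac{\langle O_0\rangle_{U,b}}{p_U}+\frac{\operatorname{tr}O}{d}.
$$
We allow $p_U=0$ only when $B_U(O_0)=0$, and omit such $U$ from the sums. Equation (10) with $A=\rho$ shows that $\mathbb E\hat O=\operatorname{tr}(O\rho)$. Since $\sum_b\langle\rho\rangle_{U,b}=1$,
$$
\operatorname{Var}(\hat O)\le Q(\rho):=\sum_{U,b}\frac{\langle O_0\rangle_{U,b}^2\langle\rho\rangle_{U,b}}{p_U}\le\sum_U\frac{B_U(O_0)^2}{p_U}. \tag{11}
$$

In this section $p_U=1/(d+1)$, so $\hat O$ is the usual shadow estimator $\operatorname{tr}[O\,\mathcal M_{Cl}^{-1}(\Phi_{U,b})]$. The squared shadow norm is $\|O_0\|_{\rm s}^2=\max_\rho Q(\rho)$, and its locally scrambled version is $\|O_0\|_{\rm ls}^2=Q(\mathbb I/d)$. From here on the estimates are essentially those of Ref. [2], with Eq. (10) replacing the appeal to 2-designs.

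**Theorem 2** (Theorem 1 of Ref. [2]). *For any complete MUB,*
$$
\|O_0\|_{\rm s}^2\le(2^n+1)\operatorname{tr}(O_0^2),\qquad \|O_0\|_{\rm ls}^2=\frac{2^n+1}{2^n}\operatorname{tr}(O_0^2).
$$

*Proof.* By Eq. (10), $\sum_{U,b}\langle O_0\rangle_{U,b}^2=\operatorname{tr}(O_0^2)$. The weights $\langle\rho\rangle_{U,b}$ in $Q(\rho)$ are at most $1$, and they all equal $1/d$ when $\rho=\mathbb I/d$. ∎

A second bound applies to observables that have no diagonal part in one of the bases.

**Theorem 3** (Theorem 2 of Ref. [2]). *Fix a member $U$ of any complete MUB. Let $O_{b,b'}$ be the entries of $O$ in that basis, let $O_F$ be its off-diagonal part, and put $C_{l_1}(O)=\sum_{b\ne b'}|O_{b,b'}|$. For every state,*
$$
\operatorname{Var}(\hat O_F)\le\frac{2^n+1}{2^n}\,C_{l_1}(O)^2.
$$

The proof is in Appendix B.

## VI. Biased-MCM shadow estimation

When $O$ is known beforehand, the probabilities can be adapted to it. Assume $O_0\neq0$, since otherwise there is nothing to estimate. By Eq. (10) some $B_U(O_0)$ is positive, and we set
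$$
p_U=\frac{B_U(O_0)}{\sum_{U'}B_{U'}(O_0)}. \tag{12}
$$
By the Cauchy–Schwarz inequality, this choice minimizes the last expression in Eq. (11).

**Theorem 4** (Theorem 3 of Ref. [2]). *For $\mathcal E_{\rm MUB}$ with the probabilities (12), and for every state,*
$$
\operatorname{Var}(\hat O)\le\Big(\sum_UB_U(O_0)\Big)^2\le\mathcal D(O_0)^2,
$$
*where $\mathcal D(A)=2^{-n}\sum_{P\in\{\mathbb I,X,Y,Z\}^{\otimes n}}|\operatorname{tr}(PA)|$ is the stabilizer norm.*

The proof is in Appendix C.

## VII. Conclusion and Outlook

We have reproved the minimal Clifford measurement theorem of Ref. [2] for every $n$ and every irreducible polynomial, with the same ensemble, modules, depth and variance bounds. The construction rests on a phase rule checked one gate at a time, and on the fact that a quadratic determines its roots.

The calculation uses only Eq. (6), so it applies to any diagonal unitaries obeying that rule, however they are compiled. This may be useful for shallower implementations, such as the logarithmic-depth Hankel phases of Yang and Zhu [11]. It would also be interesting to treat noisy modules by the same entrywise method.

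## Appendix A: Proof of Lemma 2

Let $V_U$ be the space of traceless matrices that are diagonal in the basis $U$. It has dimension $d-1$ and is spanned by the matrices $\Phi_{U,b}-\mathbb I/d$. For $U\ne U'$,
$$
\operatorname{tr}\big[(\Phi_{U,b}-\mathbb I/d)(\Phi_{U',b'}-\mathbb I/d)\big]=\operatorname{tr}(\Phi_{U,b}\Phi_{U',b'})-1/d=0.
$$
The $d+1$ spaces $V_U$ are therefore orthogonal. Their dimensions add up to $d^2-1$, so they span all traceless matrices. On traceless matrices $\mathcal M_U$ is the orthogonal projection onto $V_U$, which gives Eq. (8) for traceless $A$. For $A=\mathbb I$, both sides equal $(d+1)\mathbb I$. ∎

## Appendix B: Proof of Theorem 3

The operator $O_F$ is traceless, and $B_U(O_F)=0$. A vector of any of the other $d$ bases $U'$ has all its coordinates of modulus $d^{-1/2}$ in the basis $U$. Hence $B_{U'}(O_F)\le C_{l_1}(O)/d$. Equation (11) bounds the variance by $(d+1)\cdot d\cdot C_{l_1}(O)^2/d^2$. ∎

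## Appendix C: Proof of Theorem 4

Substituting Eq. (12) into Eq. (11) gives the first inequality.

Let $P\ne\mathbb I$ be a Pauli operator. Since $U$ is Clifford, $UPU^\dagger$ is a Pauli operator up to sign. Its diagonal entries are therefore all $\pm1$ or all $0$. In either case $\sum_b\langle P\rangle_{U,b}^2=d\,B_U(P)$, so Eq. (10) gives $\sum_UB_U(P)=\operatorname{tr}(P^2)/d=1$. Expanding $O_0=d^{-1}\sum_{P\ne\mathbb I}\operatorname{tr}(PO_0)P$ and using the triangle inequality, we get
$$
\sum_UB_U(O_0)\le\frac1d\sum_{P\neq\mathbb I}|\operatorname{tr}(PO_0)|\sum_UB_U(P)=\mathcal D(O_0).\qquad ∎
$$
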